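# Weak Commutativity of Width and Depth Does Not Imply Commutativity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayou defined two ways in which the width limit $n\to\infty$ and the depth limit $L\to\infty$ of a random network can commute. Weak commutativity requires the two sequential limits to agree. Commutativity requires convergence as $\min\{n,L\}\to\infty$. We ask whether the first implies the second for the neural covariance and correlation, and show that it does not. Take a ReLU perceptron with He initialization and move the corner of the ReLU by $O(1/L)$. For an open set of such displacements, both sequential limits make normalized inputs perfectly correlated. When $L$ is proportional to $n$, however, the initialization selects at random between this ordered outcome and a chaotic one. We find the limiting law and determine which displacements break commutativity. We also prove that the implication does hold for perceptrons whose activation is independent of depth and whose variance converges to a stable fixed point.

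## 1 Introduction

Large networks are usually analyzed by sending one size parameter to infinity at a time. Taking the width first gives a deterministic recursion, and taking the depth first gives a finite-dimensional random process. If the two calculations agree, it is tempting to conclude that the shape of a large network does not matter. Hayou [1] calls this agreement *weak commutativity*, and observes that its definition leaves out regimes such as $L\approx n$. We ask: *can the two sequential limits agree and still be wrong about the regimes between them?*

For arbitrary neural functions the question is empty, as $nL/(n^2+L^2)$ shows. We ask it for the covariance and correlation kernels. To our knowledge, it has not been asked before, and no network separating the two notions for these kernels is known.

Consider a multi-layer perceptron (MLP) with He initialization and activation
$$
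\phi_L(x)=\max\{x-1/L,\,-2/L\}. \tag{1}
$$
This function is uniformly within $2/L$ of the ReLU. Table 1 gives the limit of the output correlation for two distinct normalized inputs.

| Regime | Limiting correlation |
|---|---|
| $n\to\infty$ then $L\to\infty$, or $1\ll L\ll n$ | $1$ |
| $L/n\to\gamma\in(0,\infty)$ | $c_*$ with probability $p(\gamma)\in(0,1)$, otherwise $1$ |
| $n\ll L\le e^{o(n)}$ | $c_*$ |
| $L\to\infty$ then $n\to\infty$, or $L\ge e^{Cn}$ | $1$ |

*Table 1: Limits for the activation (1). Here $c_*\approx0.13$, and $C$ is a large constant.*

Both sequential limits describe a network that collapses its inputs. Yet the network keeps them apart throughout a range of depths extending from linear to nearly exponential in the width.

We prove these statements for a two-parameter family of activations and for inputs of any norm. We then identify a class of MLPs for which the sequential limits are a valid test of commutativity. The proofs are in the appendix.

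## 2 Related Work

- *Infinite-Width Limit:* The variance and correlation recursions, with their ordered and chaotic phases, are studied in [6, 7, 8]. The Hermite expansion of the correlation map appears in [9], and its fixed points are studied in [10]. We use these tools throughout.

- *Infinite-Depth Limit:* At proportional depth and width, the norm in a ReLU network is log-normal [11] and follows a geometric Brownian motion through the layers [12]. This known fluctuation drives our example. Activations shaped towards the identity give a covariance diffusion [12, 13]. Ours approach the ReLU, and their limiting correlation takes finitely many values. Caesar [14] finds that finite width moves the edge of chaos of tanh networks in favour of order. In our example, finite width produces chaos.

- *Commutativity of the limits:* Commutativity for scaled ResNets at initialization is proved in [1, 2]. The exchange of limits in [3] rests on convergence in depth that is uniform in width, which rules out the behaviour found here. Joint limits during training are obtained in [4, 5]. Zhang and Hayou [5] also separate commutativity in probability from commutativity in $L_2$. In their example the depth-first $L_2$ limit does not exist, so it does not answer our question.

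## 3 Setup and Definitions: Two Notions of Commutativity

We consider the MLP
$$
Y_0(a)=W_{in}a,\qquad Y_l(a)=W_l\,\phi(Y_{l-1}(a)),\quad 1\le l\le L, \tag{2}
$$
with $a\in\mathbb R^d\setminus\{0\}$ and $Y_l(a)\in\mathbb R^n$. The weights are independent, with $W_{in}^{ij}\sim\mathcal N(0,1/d)$ and $W_l^{ij}\sim\mathcal N(0,2/n)$. The neural covariance and correlation are
$$
q_{l,n}(a,b)=\frac{\langle Y_l(a),Y_l(b)\rangle}{n},\qquad
c_{l,n}(a,b)=\frac{\langle Y_l(a),Y_l(b)\rangle}{\|Y_l(a)\|\,\|Y_l(b)\|}.
$$
Our statements concern the last layer, $l=L$.

**Notation.** We write $|a|=\|a\|/\sqrt d$ and $x_+=\max\{x,0\}$. The standard normal distribution function is $\Phi$, and $g^k$ is the $k$-th iterate of a map $g$. The pair $(Z,Z')$ is jointly Gaussian with standard marginals and correlation $\rho$.

**Definition 1 (after [1]).** A kernel $T_{n,L}$ is *commutative* on a set of inputs if, for all $a,b$ in that set, $T_{n,L}(a,b)$ converges in $L_2$ as $\min\{n,L\}\to\infty$. It is *weakly commutative* there if $\lim_L\lim_nT_{n,L}(a,b)$ and $\lim_n\lim_LT_{n,L}(a,b)$ exist in $L_2$ and are equal.

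An inner limit is needed only for large values of the outer variable. In our counterexamples the inner limits are deterministic, so the coupling between networks of different sizes plays no role.

**Definition 2 (Displaced ReLU).** Fix $\beta\ge1$ and real numbers $u,v$ with $v\ne0$ and $u\ne v$. Set
$$
\psi(x)=v+(x-u)_+,\qquad \phi_L(x)=L^{-\beta}\psi(L^\beta x),\qquad \lambda=\sqrt{2/\pi}\,(u-v).
$$

Thus $\phi_L$ is a ReLU whose corner lies at $L^{-\beta}(u,v)$. The activation (1) has $\beta=1$ and $(u,v)=(-1,-2)$. For the correlation, using $\phi_L$ is equivalent to using the fixed activation $\psi$ and multiplying $W_{in}$ by $L^\beta$.

The infinite-width maps of $\psi$, for the standard deviation and the correlation, are
$$
S(r)=\big(2\,\mathbb E\,\psi(rZ)^2\big)^{1/2},\qquad G(r,r',\rho)=\mathbb E\,\psi_r(Z)\psi_{r'}(Z'),
$$
where $\psi_r(z)=\sqrt2\,\psi(rz)/S(r)$ and $\psi_\infty(z)=\sqrt2\,z_+$. In particular, $f=G(\infty,\infty,\cdot)$ is the ReLU correlation map.

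**Lemma 1.** *Suppose $\lambda>0$.*

1. *The map $S$ has a unique fixed point $r_*>0$, and $S^k\to r_*$ uniformly on bounded sets.*
2. *Let $c_*$ and $c_\dagger$ be the smallest fixed points in $[-1,1]$ of $G(r_*,r_*,\cdot)$ and $G(r_*,\infty,\cdot)$. Then $c_\dagger<1$, and $c_*<1$ if and only if $u<0$.*

The proof is in Appendix A.

## 4 Overview of Existing Results

For a ReLU ResNet with branch scaling $L^{-1/2}$, the covariance is within $O(n^{-1/2}+L^{-1})$ of a deterministic kernel in $L_2$ [1]. It is therefore commutative.

For the MLP (2) with the ordinary ReLU, the correlation tends to $1$ both in the width-first limit [8] and in the proportional limit [12]. For activations shaped towards the identity, the width-first limit is deterministic and the proportional limit is random [12, 13].

The negative examples in [1, Section 4] come from this last comparison. They do not exhibit two sequential limits that agree, so they leave our question open.

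## 5 Main Results: Sequential Limits versus Joint Limits

In Sections 5.1–5.3, the network is (2) with $\phi=\phi_L$. Let
$$
\mathcal X=\{a:|a|>\lambda_+\}\ \text{ if }\beta=1,\qquad \mathcal X=\mathbb R^d\setminus\{0\}\ \text{ if }\beta>1.
$$
For the activation (1) we have $\lambda=\sqrt{2/\pi}<1$, so $\mathcal X$ contains the normalized inputs $|a|=1$. Theorems 1–3 and Corollary 1 are proved in Appendix C.

### 5.1 The Sequential Limits Agree

**Theorem 1 (Weak Commutativity).** *For every displaced ReLU, the correlation is weakly commutative on $\mathcal X$, and both sequential limits equal $1$. Moreover, there are $C,n_0$, depending only on $(u,v)$, such that for all nonzero $a,b$ and all $n\ge n_0$,*
$$
\mathbb P\big(Y_L(a)\ne Y_L(b)\big)\le\exp\big(-\lfloor L/2\rfloor e^{-Cn}\big). \tag{3}
$$

The two limits agree for unrelated reasons. At infinite width, the network behaves like a ReLU network. At fixed width, some layer eventually puts both inputs entirely on the flat part of the activation.

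### 5.2 The Joint Limits

For a standard Brownian motion $B$, define
$$
R_\gamma=\lambda\int_0^1\exp\Big(\frac{5\gamma}{4}t+\frac{\sqrt{5\gamma}}{2}B_t\Big)\,dt .
$$

**Theorem 2 (Proportional Limit).** *Let $\beta=1$ and $\lambda>0$, and let $n,L\to\infty$ with $L/n\to\gamma\in[0,\infty)$. Fix finitely many nonzero inputs, none of which has $|a|=\lambda$ if $\gamma=0$. Then, jointly in law over all pairs $a\ne b$,*
$$
c_{L,n}(a,b)\ \Longrightarrow\
\begin{cases}
1&\text{if } R_\gamma<\min\{|a|,|b|\},\\
c_*&\text{if } R_\gamma>\max\{|a|,|b|\},\\
c_\dagger&\text{otherwise.}
\end{cases}
$$
*For $\gamma>0$, the law of $R_\gamma$ has no atoms and charges every open subinterval of $(0,\infty)$.*

A single random threshold determines the whole kernel. For normalized inputs, all off-diagonal correlations tend together to $c_*$, with probability $p(\gamma)=\mathbb P(R_\gamma>1)$. Otherwise they all tend to $1$.

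**Theorem 3 (Depth Much Larger than Width).** *Let $\lambda>0$, and let $n,L\to\infty$ with $\log L=o(n)$. Assume $L/n\to\infty$ if $\beta=1$, and $L/(n\log L)\to\infty$ if $\beta>1$. Then $c_{L,n}(a,b)\to c_*$ in $L_2$ for all distinct nonzero $a,b$.*

### 5.3 Which Displacements Break Commutativity

**Corollary 1 (Classification).** *Let $\beta=1$.*

1. *The correlation fails to be commutative on $\mathcal X$ if and only if $v<u$.*
2. *On a sphere $\{|a|=s\}\subset\mathcal X$, it fails to be commutative if and only if $v<u<0$.*

The definitions in [1] range over all inputs and are applied mainly to the covariance. The implication fails in that form too.

**Corollary 2.** *Let $(u,v)=(-1,-2)$.*

1. *For $\beta=2$, the correlation is weakly commutative on all nonzero inputs, but is not commutative.*
2. *For $\beta=1$, normalize the input and output by setting $\bar Y(a)=\sqrt n\,Y_L(a/|a|)/\|Y_L(a/|a|)\|$. The covariance of $\bar Y$ is weakly commutative on all nonzero inputs. For every $\gamma\in(0,\infty)$, its limit along $L/n\to\gamma$ differs from the sequential limit.*

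*Proof.* For part 1, use Theorem 1, and Theorem 3 with $L=n^2$. In part 2 the covariance equals $c_{L,n}(a/|a|,b/|b|)$, so Theorems 1 and 2 apply. ∎

### 5.4 When the Sequential Limits Suffice

Now let $\phi$ be any Lipschitz function that does not depend on $L$, and define $S$ with $\phi$ in place of $\psi$.

**Theorem 4 (Stable Variance).** *Let $a,b$ be linearly independent. Suppose that $S^l(|a|)$ and $S^l(|b|)$ converge to the same $r_*>0$, and that $|S'(r_*)|<1$. If the covariance is weakly commutative on $\{a,b\}$, even with limits taken only in law, then it converges in probability as $\min\{n,L\}\to\infty$. Consequently the correlation is commutative on $\{a,b\}$, and so is the covariance when $\phi$ is bounded.*

Here the correlation is set to $0$ if an output vanishes. The theorem covers the ordered phase, the chaotic phase and the edge of chaos, with no restriction on how fast depth grows. It is proved in Appendix D.

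## 6 Practical Implications

The effect in Theorem 2 is not confined to rare initializations. By Jensen's inequality, $\log(R_\gamma/\lambda)$ is at least a Gaussian variable with mean $5\gamma/8$ and variance $5\gamma/12$. Hence
$$
p(\gamma)\ge\Phi\left(\frac{5\gamma/8+\log\lambda}{\sqrt{5\gamma/12}}\right).
$$
For the activation (1), this gives $p(1)>0.7$ and $p(1/10)>0.2$. Even when the width is ten times the depth, more than a fifth of large networks behave differently from both sequential limits.

The value $c_*\approx0.13$ comes from solving the fixed-point equations numerically, with $r_*^2\approx8.1$. No proof uses these approximations.

## 7 Outline of Proof Techniques

Take $\beta=1$ and $\lambda>0$, and measure the standard deviation $r_l$ of a neuron in units of $1/L$. While $r_l$ is large,
$$
r_{l+1}\approx A_lr_l-\lambda,\qquad r_0=|a|L,
$$
where $A_l$ is the random gain of a ReLU layer. At infinite width $A_l=1$, so an input with $|a|>\lambda$ never reaches the scale of the displacement. At finite width the product of the gains fluctuates and can bring it there. We solve the recursion by discounting, as for perpetuities in risk theory [15], and obtain $R_\gamma$.

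Two further steps are needed. First, different inputs experience asymptotically the same gains, so they share one threshold. Second, inputs reach the scale $r_*$ almost perfectly aligned, and must have time to separate again. When $u<0$, we show that their distance stays above $e^{-o(L)}$ on the way and grows geometrically after they arrive.

Theorem 4 uses a coupling. Near a stable fixed point, the chain of covariance matrices forgets its starting point in total variation. An escape at some intermediate depth would therefore also be visible at infinite depth.

## 8 Conclusion and Limitations

Agreement of the sequential limits does not determine the joint limit, even for activations converging uniformly to the ReLU. It does determine it for depth-independent MLPs with a stable variance.

Our results concern initialization, and the common sequential limit in our examples is the constant kernel. We do not locate the exponential depth at which the correlation returns to $1$, and we exclude the lines $v=0$ and $u=v$. We also leave open whether a depth-independent activation outside the scope of Theorem 4 can separate the two notions.

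# Appendix

In Appendices A–C, the constants $C$ and those implicit in $O(\cdot)$ depend only on $(u,v)$ unless stated otherwise.

## A The Infinite-Width Maps

Uniformly in $x\in\mathbb R$,
$$
\psi(x)=x_++O(1),\qquad \psi(x)^2=x_+^2-2(u-v)x_++O(1). \tag{4}
$$
Hence $S(r)=r-\lambda+O(1/r)$ as $r\to\infty$. Our assumptions on $(u,v)$ give $\psi(0)\ne0$, so
$$
S(r)\ge(1+r)/C\quad\text{for all }r\ge0. \tag{5}
$$
It follows that $\psi_r(z)$ is continuous on $[0,\infty]\times\mathbb R$, with $|\psi_r(z)|\le C(1+|z|)$ and $\mathbb E\psi_r(Z)^2=1$. Thus $G$ is continuous on the compact space $[0,\infty]^2\times[-1,1]$.

**Lemma 2.** *We have $G>-1$. For $r,r'\in(0,\infty]$, let $g=G(r,r',\cdot)$, and let $\bar c$ be its smallest fixed point.*

1. *$\bar c=1$ if and only if $g(1)=1$ and $g'(1)\le1$.*
2. *$g^k\to\bar c$ uniformly on compact subsets of $[-1,1)$. The convergence is uniform on $[-1,1]$ unless $\bar c<1=g(1)$.*

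*In particular, $f^k\to1$ uniformly on $[-1,1]$.*

*Proof.* If $G=-1$, then $\psi_r(Z)=-\psi_{r'}(Z')$ almost surely. Both $\psi_r(Z)$ and $\psi_{r'}(Z')$ are bounded below, so both are bounded. This forces $r=r'=0$, where $G=1$, a contradiction.

For Lipschitz $h_1,h_2$, Price's formula [16] states that $\partial_\rho\mathbb Eh_1(Z)h_2(Z')=\mathbb Eh_1'(Z)h_2'(Z')$. So $g'(\rho)$ is a positive multiple of $\mathbb P(Z>u/r,\ Z'>u/r')$. The $\rho$-derivative of this probability is the bivariate normal density at $(u/r,u/r')$, which is positive. Therefore $g$ is increasing and strictly convex.

Since $g(-1)>-1$ and $g(1)\le1$, the function $g(\rho)-\rho$ is positive on $[-1,\bar c)$ and negative on $(\bar c,1)$. Convexity gives part 1. Monotone iteration gives pointwise convergence in part 2, and uniformity follows because $g^k$ is increasing. Finally, $f(1)=f'(1)=1$. ∎

**Proof of Lemma 1.** Let $V(q)=S(\sqrt q)^2$, $r=\sqrt q$ and $t=-u/r$. Since $(\psi^2)''=2\cdot\mathbf 1_{x>u}+2v\delta_u$, differentiating the heat kernel gives
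$$
V'(q)=2\Phi(t)+\frac{2v\Phi'(t)}r=1+\frac{2\Phi'(t)}r\big(v-uJ(t)\big),\qquad J(t)=\int_0^1e^{t^2(1-s^2)/2}\,ds .
$$
If $u\ge0$, then $v-uJ\le v-u<0$. If $u<0$, then $v-uJ$ decreases strictly in $r$, from $+\infty$ to $v-u<0$. Thus $V(q)-q$ increases on a possibly empty initial interval and then decreases strictly. It is positive at $0$ and tends to $-\infty$. So it has a unique zero $q_*=r_*^2$, and is positive before it and negative after it.

Next, $V'>-1$ on the range of $V$:

- If $v>0$, then $V'>0$.
- If $v<0\le u$, then $\psi=v$ on $(-\infty,0]$, so $S\ge|v|$. For $r\ge|v|$ we have $V'\ge-2\Phi'(0)>-1$.
- If $v<u<0$, then $|\psi|\ge u-v$ on $(-\infty,0]$, so $S\ge u-v$. For $r\ge u-v$ we have $|v|/r\le1+t$. Hence $V'\ge1-2(1+t)\Phi'(t)>-1$.

On this invariant closed interval, $q+V(q)$ is therefore strictly increasing. Together with the sign of $V(q)-q$, this gives $|V(q)-q_*|<|q-q_*|$ for $q\ne q_*$. The iterates converge to $q_*$, uniformly on compact sets by Dini's theorem.

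For part 2, apply Lemma 2. The map $G(r_*,r_*,\cdot)$ fixes $1$, with slope $2\Phi(-u/r_*)$ there. This slope exceeds $1$ exactly when $u<0$. Also $G(r_*,\infty,1)<1$, because $v\ne0$ implies $\psi_{r_*}\ne\psi_\infty$. ∎

## B The Finite-Width Chain

### B.1 One Layer

Put $X_l=L^\beta Y_l$, so that $X_l=W_l\psi(X_{l-1})$. Let $\mathcal F_l$ be generated by layers $0,\dots,l-1$. Given $\mathcal F_l$, the pairs
$$
(X_l^i(a),X_l^i(b))=(r_lZ_l^i,\ r_l'Z_l'^{\,i}),\qquad 1\le i\le n,
$$
are iid centered Gaussian, with standard deviations $r_l,r_l'$ and correlation $\rho_l$. The triple $(r_l,r_l',\rho_l)$ is a Markov chain with $r_0=|a|L^\beta$, and its transitions do not involve $L$. Since $\psi$ has at most one zero, $r_l,r'_l>0$ almost surely. Primes on quantities of the chain refer to the input $b$.

For a state $(r,r',\rho)$, write $(X,X')=(rZ,r'Z')$ and
$$
D^2=\mathbb E(X-X')^2=(r-r')^2+2rr'(1-\rho),\qquad H=\frac{2\,\mathbb E(\psi(X)-\psi(X'))^2}{D^2}.
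$$
The variable $\Delta=(X-X')/D$ is standard normal. Quantities with $D$ in the denominator are omitted when $D=0$.

Call layer $l$ *$\eta$-typical* if the averages over neurons of
$$
Z^2,\quad 2Z_+^2,\quad 2Z_+,\quad \psi_r(Z)^2,
$$
of their primed versions, and of
$$
ZZ',\qquad \psi_r(Z)\psi_{r'}(Z'),\qquad 2(\psi(X)-\psi(X'))^2/D^2
$$
are all within $\eta$ of their conditional means. Each of these variables is bounded by $C(1+Z^2+Z'^2+\Delta^2)$, so they are uniformly sub-exponential. Bernstein's inequality [17, Section 2.8] gives, in every state,
$$
\mathbb P(\text{layer $l$ is not $\eta$-typical}\mid\mathcal F_l)\le Ce^{-n\eta^2/C},\qquad 0<\eta\le1. \tag{6}
$$

For small $\eta$, an $\eta$-typical layer satisfies, directly from the definitions,
$$
r_{l+1}=(1+O(\eta))S(r_l),\qquad \rho_{l+1}=G(r_l,r_l',\rho_l)+O(\eta),\qquad c_{l,n}=\rho_l+O(\eta), \tag{7}
$$
$$
D_{l+1}^2\ge(H_l-\eta)D_l^2. \tag{8}
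$$

Let $A_l=\big(\frac2n\sum_i(Z_l^i)_+^2\big)^{1/2}$. By (4), on an $\eta$-typical layer we have $r_{l+1}^2=A_l^2r_l^2-2(\lambda+O(\eta))r_l+O(1)$ and $A_l=1+O(\eta)$. Hence, for large $r_l$,
$$
r_{l+1}=A_lr_l-\lambda+O(\eta+1/r_l). \tag{9}
$$
The same estimates hold for $r_l'$.

### B.2 The Last Layer

For the rest of Appendix B, assume $\lambda>0$, $L\to\infty$ and $\log L=o(n)$. Set
$$
\eta=(\log L/n)^{1/3},\qquad M=\min\{\eta^{-1/2},\sqrt L\},\qquad \tau=\min\{l:r_l\le M\}.
$$
Then $M\to\infty$, $\eta M\to0$ and $M=o(L)$. Let $\mathcal E$ be the event that layers $0,\dots,L$ are all $\eta$-typical. By (6), $\mathbb P(\mathcal E)\to1$, uniformly in the initial state. On $\mathcal E$, the terms $o(1)$ have deterministic bounds that are uniform in the layer index.

Call the input $a$ *free* if $\tau>L$, and *$\delta$-captured* if $\tau\le(1-\delta)L$.

**Lemma 3.** *Fix $\delta\in(0,1)$. On $\mathcal E$, from any initial state:*

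1. *$c_{L,n}=1+o(1)$ if both inputs are free.*
2. *$c_{L,n}=c_\dagger+o(1)$ if one is free and the other is $\delta$-captured.*
3. *$c_{L,n}=c_*+o(1)$ if both are $\delta$-captured, provided that $u\ge0$ or $D_0\ge1$.*

*Proof.* **Step 1: the scale of a captured input.** When $r_l\le M$, (7) gives $r_{l+1}=S(r_l)+o(1)$. Choose $K_0$ such that $S(r)\le r-\lambda/2$ for $r\ge K_0$. Choose $K$ larger than both $K_0$ and $\max_{[0,K_0]}S$.

The scale decreases by at least $\lambda/3$ per layer while it is in $[K_0,M]$, and it never leaves $[0,K]$ once there. So $r_l\le K$ from layer $\tau+O(M)$ on. From then on, $r_{l+k}=S^k(r_l)+o(1)$ for each fixed $k$. Lemma 1 now gives
$$
r_l=r_*+o(1)\qquad\text{for }(1-\delta/2)L\le l\le L. \tag{10}
$$

**Step 2: the correlation.** A free input has $r_l>M$ for all $l\le L$. By (7), (10) and the continuity of $G$, we have $\rho_L=g^k(\rho_{L-k})+o(1)$ for each fixed $k$. In the three cases, $g$ is respectively $f$, $G(r_*,\infty,\cdot)$ and $G(r_*,r_*,\cdot)$.

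Lemma 2 completes the proof, except in case 3 with $u<0$. There it remains to bound $\rho_l$ away from $1$, uniformly for $(1-\delta/4)L\le l\le L$.

**Step 3: bounds on $H$ when $u<0$.** We have $|\psi(x)-\psi(y)|\ge|x_+-y_+|$. The symmetry $(X,X')\mapsto(-X,-X')$ gives $D\le2\|X_+-X'_+\|_{L_2}$. Hence $H\ge1/2$, and (8) gives $D_{l+1}\ge D_l/2$.

Since $\psi$ has slope $1$ on $(u,\infty)$,
$$
H\ge2\,\mathbb E[\Delta^2;\,X>0,\,X'>0]+2\,\mathbb E[\Delta^2;\,u/2<X<0,\ D|\Delta|<|u|/2]. \tag{11}
$$
By symmetry and Cauchy–Schwarz, the first term equals
$$
1-\mathbb E[\Delta^2;\,XX'<0]\ \ge\ 1-\sqrt{3\arccos(\rho)/\pi}.
$$
For $l\ge1$, (5) and (7) bound $r_l,r_l'$ below, so $1-\rho_l\le CD_l^2$. The first term is then at least $1-C\sqrt{D_l}$.

For $r\in[r_*/2,2r_*]$, we have $\mathbb P(u/2<X<0)\ge p_0$ for a constant $p_0>0$. Choose $w>0$ with $\mathbb P(|\Delta|\le w)\le p_0/4$. For small $D$ we also have $\mathbb P(D|\Delta|\ge|u|/2)\le p_0/4$. The second term in (11) is then at least $p_0w^2$.

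**Step 4: separation.** We use these bounds in (8) when $D_l$ is small, and $D_{l+1}\ge D_l/2$ otherwise. By (10), there are constants $\theta,\delta_1>0$ such that
$$
D_{l+1}\ge\min\{\delta_1,\,e^{\theta}D_l\}\qquad\text{for }l\ge(1-\delta/2)L.
$$
Put $\theta'=\theta\delta/8$. Using only the first term of (11), there is $\delta_2\in(0,1)$ such that
$$
D_{l+1}\ge\min\{\delta_2,\,e^{-\theta'}D_l\}\qquad\text{for all }l.
$$
Since $D_0\ge1$, the second inequality gives $D_l\ge\delta_2e^{-\theta'L}$ throughout. The first then gives $D_l\ge\delta_1$ for $l\ge(1-\delta/4)L$, once $L$ is large. By (10), $D_l^2=2r_*^2(1-\rho_l)+o(1)$ in this range, so $\rho_l$ is bounded away from $1$. ∎

### B.3 The Product of the Gains

Each $A_l$ is independent of $\mathcal F_l$, so the $A_l$ are iid. The variable $z=A_l^2-1$ has mean $0$ and variance $5/n$, and $\mathbb E|z|^k=O(n^{-k/2})$ for $k=3,4$. Define
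$$
\xi_l=\tfrac12\log\max\{A_l^2,\tfrac12\},\qquad P_l=\exp\sum_{j<l}\xi_j .
$$
From $\xi_l=z/2-z^2/4+O(|z|^3)$ and $|\xi_l|\le|z|$, we get
$$
\mathbb E\xi_l=-\frac5{4n}+O(n^{-3/2}),\qquad \operatorname{Var}\xi_l=\frac5{4n}+O(n^{-3/2}),\qquad \mathbb E\xi_l^4=O(n^{-2}). \tag{12}
$$
If $L/n\to\gamma<\infty$, Donsker's theorem for triangular arrays recovers the limit in [12, Section 2.2]:
$$
(\log P_{\lfloor tL\rfloor})_{t\in[0,1]}\Longrightarrow\Big(-\frac{5\gamma}4t-\frac{\sqrt{5\gamma}}2B_t\Big)_{t\in[0,1]}. \tag{13}
$$

On $\mathcal E$ we have $e^{\xi_l}=A_l$. Dividing (9) by $P_{l+1}$ and summing gives
$$
\frac{r_l}{P_l}=r_0-(\lambda+o(1))\sum_{j=1}^lP_j^{-1},\qquad l\le\tau\wedge L. \tag{14}
$$

**Lemma 4.** *If $L/n\to\infty$, then $\mathbb P(\tau\le L/2)\to1$, uniformly over initial states with $r_0\le\frac{\lambda}{10}Le^{L/(4n)}$.*

*Proof.* By (12) and Kolmogorov's maximal inequality, $\max_{j\le L}|\log P_j-\mathbb E\log P_j|$ is of order $\sqrt{L/n}$ in probability. So with probability tending to one, $\log P_j\le-L/(4n)$ for all $L/4\le j\le L/2$. If also $\mathcal E$ holds and $\tau>L/2$, the right side of (14) is negative at $l=\lfloor L/2\rfloor$. This is impossible. ∎

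**Lemma 5.** *Suppose $L/n$ is bounded, and let $\sigma=\tau\wedge\tau'\wedge L$. Then $\max_{l\le\sigma}|\log P_l-\log P_l'|\to0$ in probability.*

*Proof.* Let $\sigma_0$ be the minimum of $\sigma$ and the first $l$ for which layer $l-1$ is not $\eta$-typical. Then $\{j<\sigma_0\}\in\mathcal F_j$, and $\sigma_0=\sigma$ on $\mathcal E$.

Given $\mathcal F_j$, the variables $\xi_j$ and $\xi_j'$ have the same law. So $\log P_l-\log P_l'$ is a martingale. Since $x\mapsto\frac12\log\max\{x,\frac12\}$ is $1$-Lipschitz,
$$
\mathbb E[(\xi_j-\xi_j')^2\mid\mathcal F_j]\le\frac4n\,\mathbb E\big(Z_+^2-(Z'_+)^2\big)^2\le\frac{C(1-\rho_j)}n .
$$
For fixed $k$ and $k\le j<\sigma_0$, (7) gives $\rho_j\ge f^k(-1)-o(1)$. As $f^k(-1)\to1$, we obtain the deterministic bound $\sum_{j<\sigma_0}(1-\rho_j)=o(L)$. Doob's inequality, applied to the martingale stopped at $\sigma_0$, finishes the proof. ∎

## C Proofs for the Displaced ReLU

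Correlations are bounded, so for them convergence in probability is equivalent to convergence in $L_2$.

### C.1 Proof of Theorem 2

For $\gamma>0$, write $B_t$ as $tB_1$ plus an independent Brownian bridge. Given the bridge, $R_\gamma$ is a continuous, strictly increasing function of $B_1$ with range $(0,\infty)$. This proves the last assertion of the theorem.

Let $b$ be an input of largest norm, and let $a$ be any of the inputs, possibly $b$ itself. Set
$$
I_l=\frac\lambda L\sum_{j=1}^lP_j^{-1},\qquad I_l'=\frac\lambda L\sum_{j=1}^l(P_j')^{-1}.
$$
By (13), $I_L'\Rightarrow R_\gamma$. We show that comparing $I_L'$ with $|a|$ decides whether $a$ is free.

Fix a small $\delta>0$ and a large $K$. Work on the event where the following all hold:

- $\mathcal E$ holds for every pair of inputs;
- $K^{-1}\le P_l\le K$ for every input and all $l\le L$;
- $\big|I_L'-|a|\big|>\delta$ for every input $a$;
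- the maxima in Lemma 5 are below a suitable deterministic sequence tending to $0$.

The lower limit of the probability of this event tends to $1$ as $\delta\to0$ and $K\to\infty$.

On this event, the increments of $I$ and $I'$ lie between $\lambda/(KL)$ and $\lambda K/L$, and $I_\sigma=I_\sigma'+o(1)$. Dividing (14) by $L$ and using $M=o(L)$ gives
$$
I_{\tau\wedge L}\le|a|+o(1),\qquad\text{and}\qquad I_\tau=|a|+o(1)\ \text{ if }\tau\le L. \tag{15}
$$
The same holds for $b$. Since $|b|\ge|a|$, it follows that
$$
I_\sigma'\le|a|+o(1),\qquad\text{and}\qquad I_\sigma'\ge|a|-o(1)\ \text{ if }\tau\wedge\tau'\le L. \tag{16}
$$

If $I_L'<|a|-\delta$, the second part of (16) shows that $a$ is free.

If $I_L'>|a|+\delta$, the first part of (16) gives $L-\sigma\ge\delta L/(2\lambda K)$. In particular $\tau\wedge\tau'<L$, so (15) and (16) give $I_{\tau\wedge L}-I_\sigma=o(1)$. Hence $\tau\wedge L=\sigma+o(L)$, and $a$ is $\delta/(3\lambda K)$-captured.

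Every pair of distinct inputs has $D_0\ge1$ for large $L$. By Lemma 3, every correlation therefore differs by $o(1)$ in probability from the step function in the theorem, evaluated at $I_L'$ in place of $R_\gamma$. Almost surely $R_\gamma$ is not a discontinuity of these step functions. The continuous mapping theorem completes the proof. ∎

### C.2 Proof of Theorem 3

The assumptions give $L^{\beta}=o(Le^{L/(4n)})$ and $D_0\ge1$ for large $L$. By Lemma 4, both inputs are $\frac12$-captured with probability tending to one. Apply Lemma 3. ∎

### C.3 The Case $\lambda<0$

**Lemma 6.** *If $\lambda<0$, then $c_{L,n}(a,b)\to1$ in $L_2$ as $\min\{n,L\}\to\infty$, for all nonzero $a,b$.*

*Proof.* Here $\psi(x)\ge x+v-u$ with $v-u>0$. Therefore
$$
S(r)^2\ge2\,\mathbb E[(rZ+v-u)^2;\,Z>0]\ge(r+|\lambda|)^2 .
$$
Fix $j\le k$. By (6), layers $L-2k,\dots,L$ are $n^{-1/3}$-typical with probability tending to one. Whatever the state at layer $L-2k$, (7) then gives $r_l,r_l'\ge k|\lambda|/2$ for $L-k\le l\le L$.

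By the continuity of $G$, we get $c_{L,n}\ge f^j(-1)-\omega_j(k)-o(1)$, where $\omega_j(k)\to0$ as $k\to\infty$. Let $k\to\infty$, and then $j\to\infty$. ∎

### C.4 Proof of Theorem 1

**Depth first.** Fix a small $\eta$. By (6), for $n\ge n_0$ each layer is $\eta$-typical with conditional probability at least $1/2$. After such a layer $l$, we have $r_{l+1},r'_{l+1}\ge1/C$ and $\rho_{l+1}\ge-1+1/C$, by (5), (7) and $\min G>-1$.

In such a state, $\mathbb P(X\le u,\,X'\le u)$ is at least a constant $p_1>0$. If this event occurs for all $n$ neurons, both post-activation vectors equal $(v,\dots,v)$. The two inputs then have identical pre-activations from layer $l+2$ on.

Each successive pair of layers thus merges the inputs with conditional probability at least $p_1^n/2$. This proves (3). The outputs are almost surely nonzero, so $\lim_Lc_{L,n}=1$ in $L_2$ for every $n\ge n_0$.

**Width first.** Let $a,b\in\mathcal X$ be distinct. Along any sequence with $L\to\infty$ and $L/n\to0$, we have $c_{L,n}\to1$:

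- If $\lambda<0$, this is Lemma 6.
- If $\lambda>0$ and $\beta=1$, it is Theorem 2, since $R_0=\lambda$.
- If $\lambda>0$ and $\beta>1$, then (13) and (14) give $r_l\ge|a|L^\beta/2>M$ for all $l\le\tau\wedge L$, with probability tending to one. So both inputs are free, and Lemma 3 applies.

For fixed $L$, (6) and (7) show that $c_{L,n}$ converges in $L_2$ to a constant $c_{L,\infty}$ as $n\to\infty$. Choose $n_L\ge L^2$ with $\|c_{L,n_L}-c_{L,\infty}\|_{L_2}\le1/L$. Then $c_{L,\infty}\to1$. ∎

### C.5 Proof of Corollary 1

If $u<v$, Lemma 6 gives commutativity in both parts. Now let $v<u$, and apply Theorem 2 with $\gamma=0$ and with $\gamma=1$. The first limit is $1$. The second equals $c_\dagger<1$ with positive probability when $|a|\ne|b|$, which proves part 1. It equals $c_*$ with positive probability when $|a|=|b|$ and $a\ne b$, which proves failure on spheres when $u<0$.

It remains to show that $c_{L,n}\to1$ when $v<u$, $u\ge0$ and $|a|=|b|>\lambda$. Here $c_*=1$. By passing to subsequences, it suffices to treat three regimes.

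If $L/n\to\gamma<\infty$, use Theorem 2. If $L/n\to\infty$ and $L\le n^4$, use Theorem 3.

Suppose finally that $L>n^4$. By (4) and the triangle inequality, $r_{l+1}\le A_lr_l+C$ at every layer. Expanding $\sqrt{1+z}$ gives $\mathbb EA_l=1-5/(8n)+O(n^{-3/2})$. Hence, for large $n$,
$$
\mathbb E\,r_{L-n^3}\le|a|L\Big(1-\frac1{2n}\Big)^{L/2}+Cn\le 2Cn.
$$
With probability tending to one, both scales are therefore at most $n^2$ at layer $L-n^3$. Restart the chain there, with depth $n^3$. Lemmas 4 and 3 give $c_{L,n}\to1$. No condition on $D_0$ is needed, because $u\ge0$. ∎

## D Proof of Theorem 4

For $k$ inputs, let $\mathbf q_{l,n}$ be the neural covariance matrix. Let $\Sigma_l$ be the covariance matrix of one neuron in layer $l$, given the earlier layers. In law, $\Sigma_{l+1}=\widehat\Psi_l(\Sigma_l)$, where
$$
\widehat\Psi_l(\Sigma)=\frac2n\sum_{i=1}^n\phi(\Sigma^{1/2}\zeta_l^i)\,\phi(\Sigma^{1/2}\zeta_l^i)^\top
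$$
and the $\zeta_l^i$ are iid $\mathcal N(0,I_k)$. The infinite-width map is $\Psi=\mathbb E\widehat\Psi_l$. It is smooth on positive definite matrices.

**Lemma 7.** *Suppose that $\Psi^l(\Sigma_0)\to\Sigma_*$, where $\Sigma_*$ is positive definite and the Jacobian of $\Psi$ at $\Sigma_*$ has spectral radius less than $1$. If $\lim_n\lim_L\mathbf q_{L,n}=\Sigma_*$ in law, then $\Sigma_L$ and $\mathbf q_{L,n}$ tend to $\Sigma_*$ in probability as $\min\{n,L\}\to\infty$.*

*Proof.* For each $\varepsilon>0$, we have $(1-\varepsilon)\Sigma_l\preceq\mathbf q_{l,n}\preceq(1+\varepsilon)\Sigma_l$ with probability tending to one as $n\to\infty$, uniformly in $l$. So we may work with $\Sigma_l$.

Choose a norm and an arbitrarily small closed ball $U$ of positive definite matrices, centered at $\Sigma_*$, on which $\Psi$ is a $\theta$-contraction with $\theta<1$. The hypothesis gives
$$
e_n:=\limsup_{l\to\infty}\mathbb P(\Sigma_l\notin U)\longrightarrow0 .
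$$
Each summand of $\widehat\Psi_l$ is Lipschitz on $U$ with constant $C(1+\|\zeta_l^i\|^2)$, where $C$ may now depend on $U$ and $\phi$. Bounding the variance of an iid average gives, for $\Sigma,\Sigma'\in U$,
$$
\mathbb P(\widehat\Psi_l(\Sigma)\notin U)\le\frac Cn,\qquad
\mathbb E\|\widehat\Psi_l(\Sigma)-\widehat\Psi_l(\Sigma')\|\le\Big(\theta+\frac C{\sqrt n}\Big)\|\Sigma-\Sigma'\|.
$$

Run two chains from points of $U$ with the same maps for $t=\lfloor\sqrt n\rfloor$ steps. Both stay in $U$ with probability $1-O(n^{-1/2})$. On that event, their expected distance at time $t$ is exponentially small in $t$.

By Pinsker's inequality, $\mathcal N(0,\Sigma)^{\otimes n}$ and $\mathcal N(0,\Sigma')^{\otimes n}$ are within $C\sqrt n\,\|\Sigma-\Sigma'\|$ in total variation for $\Sigma,\Sigma'\in U$. So the laws of the two chains are within $O(n^{-1/2})$ in total variation at time $t+1$, and hence at all later times.

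Let $h_j(\Sigma)$ be the probability that the chain started at $\Sigma$ is outside $U$ after $j$ steps. We have shown that
$$
\sup_Uh_j-\inf_Uh_j=O(n^{-1/2})\qquad\text{uniformly in }j\ge0.
$$
For $j\le t$, this holds because $h_j$ itself is $O(n^{-1/2})$ on $U$.

The Markov property gives $\mathbb P(\Sigma_{l+j}\notin U)\ge\mathbb P(\Sigma_l\in U)\inf_Uh_j$. Letting $l\to\infty$ yields $\inf_Uh_j\le e_n/(1-e_n)$. Hence $\sup_j\sup_Uh_j\to0$.

Finally, fix $l_0$ such that $\Psi^{l_0}(\Sigma_0)$ is interior to $U$. The law of large numbers gives $\mathbb P(\Sigma_{l_0}\in U)\to1$. Thus $\sup_{L\ge l_0}\mathbb P(\Sigma_L\notin U)\to0$. ∎

We now prove the theorem. Define $G$ with $\phi$ in place of $\psi$, and put $g=G(r_*,r_*,\cdot)$. The Hermite expansion [9] gives
$$
g(\rho)=\sum_{j\ge0}w_j\rho^j,\qquad w_j\ge0,\qquad \sum_jw_j=1,\qquad \chi:=\sum_jjw_j=2\,\mathbb E\phi'(r_*Z)^2 .
$$
We have $w_1<1$, since otherwise $\phi$ would be linear and $S'(r_*)$ would equal $1$.

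**Case $\chi\le1$.** Then $|g'|<1$ on $(-1,1)$, so $0\le1-g(\rho)<1-\rho$ for $\rho<1$. By Dini's theorem, $g^j\to1$ uniformly on $[-1,1]$.

Apply Lemma 7 to each input separately. Over any fixed number of final layers, both conditional standard deviations tend to $r_*$ in probability. By Chebyshev's inequality, the conditional correlations then satisfy $\rho_L-g^j(\rho_{L-j})\to0$ in probability for each fixed $j$. So $\rho_L\to1$, and every entry of $\mathbf q_{L,n}$ tends to $r_*^2$.

**Case $\chi>1$.** The width-first limit exists by hypothesis, so the infinite-width correlations $\bar\rho_l$ converge to a fixed point $\bar c$ of $g$. They all lie in $(-1,1)$, because $a,b$ are linearly independent and $\Psi$ preserves positive definiteness when $\phi$ is not constant.

Suppose $\bar c=\pm1$. Then $g'(\bar c)=\chi$, since $g(-1)=-1$ would force all even coefficients to vanish. By Price's formula, $\partial_\rho G$ is continuous near $(r_*,r_*,\bar c)$; this uses the continuity of $r\mapsto\phi'(r\,\cdot)$ in Gaussian $L_2$. The mean value theorem and $|G|\le1$ then give $|\bar\rho_{l+1}-\bar c|>|\bar\rho_l-\bar c|>0$ for all large $l$. This is a contradiction, so $|\bar c|<1$.

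The power series $g$ maps the unit disc into itself and fixes both $\bar c$ and $1$. It is not the identity, so it is not an automorphism of the disc. The Schwarz lemma gives $|g'(\bar c)|<1$. In the coordinates $(r,r',\rho)$, the Jacobian of $\Psi$ at the limit is triangular, with diagonal entries $S'(r_*)$, $S'(r_*)$ and $g'(\bar c)$. Lemma 7 therefore applies with $k=2$.

In both cases the covariance matrix converges in probability to a matrix with positive diagonal. The correlation is bounded, so it converges in $L_2$. If $\phi$ is bounded, the entries of $\mathbf q_{L,n}$ have uniformly bounded fourth moments, so they converge in $L_2$ as well. ∎
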